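# The Price of Linearity in Robust Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a linear conditional $\tau$-quantile, $\tau\le 1/2$, from data with a fraction $\epsilon$ of outliers, allowing any design and any heteroscedasticity. Bias is measured on the probability scale, as the amount of contamination that would make the fit exact. Without regressors, the sample quantile has maximum bias $\epsilon/(1-\epsilon)$ for every $\tau$ and $\epsilon\le1/2$. A randomized combination of hyperplanes is shown to attain the same bias with $p$ regressors, with a sampling error of parametric order up to a logarithm. For $p\ge2$ and $\epsilon\le\tau^2/(16p)$, this bias is exactly minimax, the minimax bias of linear fits is larger by a factor between $(1-1/p)/\tau$ and $1/\tau$, and order $1/\tau$ hyperplanes are necessary and sufficient to remove the dependence on $\tau$. The bound also holds within every covariate region from a Vapnik–Chervonenkis class, counting only the outliers in that region. Under standard regularity conditions, this gives consistent estimates of all coefficients, including the intercept, when fewer than half of the data are outliers and such a region separates them from the clean design. The computing time is exponential in $p$.

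*Key words:* Quantile regression, Minimax bias, Leverage points, Regression depth, Least trimmed quantile regression

## 1. Introduction

Let $(x,y)$ have distribution $P$, where $x\in\mathbb R^p$ has first coordinate 1 and distribution $G$. Write $F_x$ for the conditional distribution function of $y$. The linear quantile regression model states that

$$F_x(x^T\beta^0)=\tau\quad\text{for $G$-almost all }x. \tag{1}$$

Except in Section 5, nothing else is assumed about $P$. We take $0<\tau\le1/2$; upper quantiles are handled by changing the sign of $y$. The observations are drawn independently from

$$Q=(1-\epsilon)P+\epsilon H,\qquad 0\le\epsilon<1, \tag{2}$$

where $H$ is an arbitrary distribution of $(x,y)$ (Huber, 1964).

The estimator of Koenker and Bassett (1978) can be ruined by one leverage point. The alternatives of Rousseeuw and Hubert (1999) and Adrover et al. (2004) resist leverage points, but their robustness decreases in proportion to $\tau$. Neykov et al. (2012) introduced least trimmed quantile regression (LTQR) to obtain robustness that does not depend on $\tau$. It does not identify the intercept, and its slopes are proved consistent for identically distributed errors. This leaves open how much of the dependence on $\tau$ is unavoidable when the target is the conditional quantile itself.

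Since (1) contains no scale, we judge a fitted function $h(x)$ by its conditional coverage of the clean data. For a region $A\subseteq\mathbb R^p$, put

$$e_+(h,A)=\int_A\big(F_x(h(x))-\tau\big)_+\,dG,\qquad e_-(h,A)=\int_A\big(\tau-F_x(h(x))\big)_+\,dG .$$

We omit $A$ when $A=\mathbb R^p$. For a randomized fit, both errors are averaged over the randomization. If $h$ is used as a lower prediction limit, $e_+$ measures excess violations and $e_-$ measures excess caution. Our main criterion is

$$L(h,A)=\frac{e_+(h,A)}{\tau}+\frac{e_-(h,A)}{1-\tau}. \tag{3}$$

To make $h(x)$ the $\tau$-quantile at $x$, one must add mass $(F_x(h(x))-\tau)/\tau$ above it or mass $(\tau-F_x(h(x)))/(1-\tau)$ below it. Thus $L(h)$ is the least contamination, per unit of clean mass, that makes $h$ exact.

The location model provides the benchmark. Let $Q$ be uniform on $[0,1]$. If $P$ is uniform on $[0,1-\epsilon]$, or respectively on $[\epsilon,1]$, then the $\tau$-quantile of $Q$ has

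$$e_+=\frac{\tau\epsilon}{1-\epsilon}\quad(\epsilon\le1-\tau),\qquad\text{respectively}\qquad e_-=\frac{(1-\tau)\epsilon}{1-\epsilon}\quad(\epsilon\le\tau). \tag{4}$$

Every estimator that is consistent at $Q$ incurs these errors. In both cases $L=\epsilon/(1-\epsilon)$, whatever $\tau$ is.

We show that this benchmark can be attained in regression, for every design and every dimension. A hyperplane, however it is chosen, loses a factor of order $1/\tau$ at small $\epsilon$, even though the true quantile function is linear. In terms of (3), the dependence on $\tau$ is therefore caused by requiring the fit to be linear.

Earlier work on minimax bias in regression concerns the coefficient vector under regular designs. He and Simpson (1993) give lower bounds, and Maronna and Yohai (1993) come within a factor of about two for small contamination. Gao (2020) obtains optimal rates for depth estimators, and Diakonikolas et al. (2026) do so when only responses are contaminated. The closest analogue of our separation is in density estimation, where Bousquet et al. (2019) showed that leaving the model improves the optimal approximation factor from 3 to 2.

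The constructions adapt several known devices. Reweighting around a weighted quantile is the probabilistic bisection of Horstein (1963); Paes Leme et al. (2022) use a related update for contextual search with corrupted feedback. Candidates that act only on a region are due to Freund et al. (1997), and were used for groupwise guarantees by Tosh and Hsu (2022); see also Gupta et al. (2022) for coverage. Section 4 combines pairwise comparisons in the style of Yatracos (1985) with a sampling and minimax argument like that of Cheng et al. (2020) for committee selection.

Section 2 defines the estimator, and Section 3 bounds its bias. Section 4 determines what one or a few hyperplanes can achieve. Coefficients are estimated in Section 5. Examples and conclusions follow in Sections 6 and 7, and the proofs are collected at the end. The letters $C$ and $c$ denote positive absolute constants.

## 2. The Aggregated Quantile Regression Estimator

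It is convenient to work with the family of losses

$$e_b=e_++b\,e_-,\qquad b_0\le b\le1,\qquad b_0=\frac{\tau}{1-\tau}.$$

At the two ends, $e_{b_0}=\tau L$, and $e_1$ is the mean absolute coverage error.

Fix a suitably measurable class $\mathcal A$ of covariate regions that contains $\mathbb R^p$ and has Vapnik–Chervonenkis (VC) dimension $V$. Half-spaces and ellipsoids are natural choices. The class $\{\mathbb R^p\}$, with $V=0$, suffices for the global bound. The aggregated quantile regression (AQR) estimator is computed from $2n$ observations, $n\ge2$, as follows.

**(i) Candidates.** For each subset of the first $n$ observations that is cut out by a set $\{y\le x^T\beta\}$, choose one such $\beta$. Call the resulting set $\mathcal B$. Likewise, let $\mathcal A'$ contain $\mathbb R^p$ and one member of $\mathcal A$ for each subset that $\mathcal A$ cuts out. A candidate $j$ is a quadruple

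$$(\beta_j,A_j,b_j,\lambda_j)\in\mathcal B\times\mathcal A'\times\{b_0,1\}\times\Big\{\tfrac1{2n},\tfrac2{2n},\dots,\tfrac12\Big\}.$$

Each of the $M$ candidates starts with weight $w_j=1$. Denote the remaining observations by $(x_t,y_t)$, and repeat the next two steps for $t=1,\dots,n$.

**(ii) Fit.** At a point $x$, call candidate $j$ active if $x\in A_j$. Let $h_t(x)$ be the smallest number $h$ such that

$$\sum_{j\text{ active}}w_j\lambda_j(1+b_j)\,1_{\{x^T\beta_j\le h\}}\ \ge\sum_{j\text{ active}}w_j\lambda_jb_j .$$

Put $s_j(x)=0$ for inactive candidates. For active ones, put

$$s_j(x)=\begin{cases}1&\text{if }x^T\beta_j<h_t(x),\\ \theta-(1-\theta)b_j&\text{if }x^T\beta_j=h_t(x),\\ -b_j&\text{if }x^T\beta_j>h_t(x).\end{cases}$$

By the definition of $h_t(x)$, we can choose $\theta=\theta(x)\in(0,1]$ so that

$$\sum_jw_j\lambda_js_j(x)=0. \tag{5}$$

**(iii) Update.** Multiply each $w_j$ by $1+\lambda_js_j(x_t)\big(1_{\{y_t\le h_t(x_t)\}}-\tau\big)$.

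The AQR fit $\hat h$ is drawn uniformly from $h_1,\dots,h_n$. Its nonrandomized version $\bar h$ is the pointwise median of these functions.

Each $h_t$ is a weighted quantile of hyperplanes. A hyperplane gains weight when the response falls on its side of the current fit. The procedure uses only order comparisons and needs no knowledge of $\epsilon$. The number of candidates is $n^{O(p+V)}$, so the method is feasible only for small $p$ and $V$.

## 3. Robustness of the AQR estimator

For a covariate region $A$, write $H(A)$ for $H(A\times\mathbb R)$, and similarly for $Q$.

**Theorem 1.** *Assume (1) and (2). Let $0<\delta<1$ and $d=(p+V)\log n+\log(1/\delta)$. With probability at least $1-\delta$, simultaneously for all $A\in\mathcal A$ and $b\in[b_0,1]$,*

$$(1-\epsilon)\,e_b(\hat h,A)\le b(1-\tau)\,\epsilon H(A)+C\Big\{\sqrt{\frac{(\tau+b\epsilon)d}{n}}+\frac dn\Big\}. \tag{6}$$

*In particular,*

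$$(1-\epsilon)\,L(\hat h,A)\le\epsilon H(A)+C\Big\{\sqrt{\frac{d}{n\tau}}+\frac d{n\tau}\Big\}. \tag{7}$$

*The same bounds hold for $\bar h$ with the right-hand sides doubled.*

Take $A=\mathbb R^p$. The limiting errors satisfy $e_+\le\tau\epsilon/(1-\epsilon)$ and $e_-\le(1-\tau)\epsilon/(1-\epsilon)$. These are exactly the values in (4), which no consistent estimator can improve. Leverage, heteroscedasticity and dimension add nothing to the maximum bias.

For a general region, the bias term counts only the outliers whose covariates fall in that region. The conditional quantile function of $Q$ has this property when the conditional laws are continuous, but it cannot be estimated uniformly without smoothness assumptions. Theorem 1 obtains the same robustness with a nearly parametric remainder.

The bound on $e_+$ remains informative when $\epsilon$ is much larger than $\tau$. The global bound on $e_-$ does not, because outliers spread over the whole design can then pull any consistent estimator below the clean data.

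## 4. Fits built from a few hyperplanes

Call $h$ a *$k$-plane fit* if there are $\beta_1,\dots,\beta_k$ such that $h(x)\in\{x^T\beta_1,\dots,x^T\beta_k\}$ for every $x$. Linear fits are the case $k=1$.

Fix $k$ and $b\in[b_0,1]$, and put

$$K=k+1,\quad j=\Big\lceil\frac{bK}{1+b}\Big\rceil,\quad\psi(r)=\min\{r,\,b(K-r)\},\quad\sigma_r=\psi(r)-\psi(r-1).$$

Let $Q_n$ be the empirical measure of $n$ observations. Define

$$\Delta_n(\beta)=\max_R\ Q_n\big[(\tau-1_{\{y\le x^T\beta\}})\,\sigma_{R(x)}\big],$$

where $R(x)-1$ counts how many of $k$ given sets contain $x$, and each set has the form $\{x^Tv>0\}$ or $\{x^Tv\ge0\}$. Define also

$$D_n(h,\beta)=Q_n\{x^T\beta<y\le h(x)\}+b\,Q_n\{h(x)<y\le x^T\beta\}.$$

Let $c_k=1/(bk)$ if $bk\le1$, and $c_k=23/\sqrt{bk}$ otherwise.

Form $\mathcal B$ from these observations as in Section 2, and consider the functions $h$ that are the pointwise $j$th smallest of $k$ hyperplanes from $\mathcal B$. The estimator $\hat h^{(k)}$ is the distribution on these functions that minimizes

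$$\max_{\beta\in\mathcal B}\big\{E_h\,D_n(h,\beta)-(1+c_k)\Delta_n(\beta)\big\}. \tag{8}$$

This is a finite linear program that does not involve $\epsilon$. When $bk\le1$, the fit is simply the minimum of $k$ hyperplanes.

**Theorem 2.** *Suppose that $(1-\epsilon)n$ observations are drawn independently from a law $P$ satisfying (1). The other $\epsilon n$ are arbitrary and may depend on them. With probability at least $1-\delta$,*

$$(1-\epsilon)\,e_b(\hat h^{(k)})\le(1+c_k)\,b(1-\tau)\,\epsilon+C\sqrt{\frac{kp\log(k+1)+\log(1/\delta)}{n}} .$$

*For $k=b=1$, the same bound holds for the single hyperplane that minimizes $\Delta_n$.*

The theorem covers (2) by conditioning on which observations are outliers. The number of hyperplanes needed to approach the benchmark does not depend on $p$. The next result gives lower bounds, valid at every sample size and also for randomized estimators.

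**Theorem 3.** *Let $p\ge2$ and $0<b\le1$. For an estimator $h$, let $\mathcal R=(1-\epsilon)\sup E\,e_b(h)$, the supremum being taken over all $P$ and $H$ in (1) and (2).*

*(a) If $\epsilon\le b\tau/32$, every estimator has $\mathcal R\ge b(1-\tau)\epsilon$.*

*(b) If $\epsilon\le b\tau/(16p)$, every estimator that returns a linear fit has $\mathcal R\ge(1-1/p)(1+b)(1-\tau)\epsilon$.*

*(c) If $\epsilon\le b\tau/2$, every estimator that returns a $k$-plane fit has $\mathcal R\ge(1-\tau)\epsilon/(8k)$.*

Part (a) shows that AQR is asymptotically exactly minimax in the stated range, even among estimators that know $\epsilon$. Part (b) matches Theorem 2 for $k=1$ up to the factor $1-1/p$. For $\tau=1/2$, the minimizer of $\Delta_n$ is the deepest regression of Rousseeuw and Hubert (1999), apart from the treatment of ties. At small $\epsilon$, the deepest regression is therefore minimax among linear fits up to that factor, and its maximum bias is nearly twice that of AQR when $p$ is large.

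## 5. Consistency of the coefficients under leverage contamination

To obtain coefficients, we apply LTQR to the fitted values instead of the responses. Take $n$ further independent observations from $Q$. Let $\hat\beta$ minimize the sum of the $\lceil n/2\rceil$ smallest values of $|\bar h(x_i)-x_i^T\beta|$. This is the LTQR objective at level $1/2$; the level $\tau$ enters through $\bar h$.

**Assumption D.** There are $\kappa,a_0>0$ such that $G\{|x^Tv|\le a_0\|v\|\}\le\kappa$ for all $v\ne0$.

**Assumption F.** There are $f_0,t_0>0$ such that $|F_x(x^T\beta^0+t)-\tau|\ge f_0\min\{|t|,t_0\}$ for all $t$ and $G$-almost all $x$.

If $G\{x^Tv=0\}=0$ for all $v\neq0$, compactness of the unit sphere shows that Assumption D holds for every $\kappa$, with a suitable $a_0$. Assumption F holds if the conditional density is at least $f_0$ within distance $t_0$ of the quantile.

**Theorem 4.** *Assume (1), (2), D and F. Suppose that some $A\in\mathcal A$ satisfies*

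$$(1-\epsilon)G(A)\ge\tfrac12+4\kappa\qquad\text{and}\qquad S:=\epsilon H(A)+\sqrt{d/n}\le c\,\kappa f_0t_0 .$$

*Then, with probability at least $1-4\delta$,*

$$\|\hat\beta-\beta^0\|\le\frac{C\,S}{\kappa a_0f_0}.$$

The region $A$ need not be known. Suppose that $G(A)=1$, $H(A)=0$ and $G\{x^Tv=0\}=0$ for all $v\ne0$. Then, under Assumption F, $\hat\beta-\beta^0=O_P(\sqrt{\log n/n})$ for every $\epsilon<1/2$ and every $\tau$. This includes the intercept, allows heteroscedastic errors, and places no restriction on the responses of the outliers.

## 6. Examples

### 6.1. The minimax bias

Put $b=b_0$ in Theorems 1–3. The resulting bounds are collected in Table 1.

**Table 1:** Bounds on the limiting minimax value of $L$, in units of $\epsilon/(1-\epsilon)$, for $p\ge2$ and $0<\epsilon\le\tau^2/(16p)$.

| Fits allowed | Lower bound | Upper bound |
|---|---|---|
| One hyperplane | $(1-1/p)/\tau$ | $1/\tau$ |
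| $k\le(1-\tau)/\tau$ hyperplanes | $\max\{1,\ (1-\tau)/(8k\tau)\}$ | $1+(1-\tau)/(k\tau)$ |
| All functions | $1$ | $1$ |

A separation persists beyond this range of $\epsilon$. For $0<\epsilon\le\tau/2$, take $k=1$ and $b=2\epsilon/\tau$ in the example proving Theorem 3(c). Already in simple regression, every linear estimator then has $Ee_+\ge\epsilon/32$ or $Ee_-\ge\tau/64$ at some model. In the limit, AQR always has $e_+\le2\tau\epsilon$ and $e_-\le2\epsilon$. These are of smaller order when $\tau$ and $\epsilon/\tau$ are small.

### 6.2. Leverage points

In the first simulation of Neykov et al. (2012), the clean covariates lie in $[-10,10]^2$ and up to 30% of the observations have covariates in $[-30,-20]^2$. A half-plane separates the two groups. For any responses satisfying (1) and Assumption F, Theorem 4 gives consistent coefficients on this design at every fixed quantile level.

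A simple separating region is needed only for the rate. Let $\mathcal A$ contain the unions of $m_n$ boxes, with $m_n\to\infty$ so slowly that $V\log n/n\to0$. If the covariate distribution of $H$ is singular with respect to $G$, there are such unions $A_n$ with $G(A_n)\to1$ and $H(A_n)\to0$. Theorem 1 then gives $e_1(\hat h)\to0$ in probability for every $\epsilon<1$.

## 7. Summary and conclusions

On the probability scale, a regression quantile can be estimated exactly as robustly as a quantile without regressors. For small contamination, linear fits lose a factor of order $1/\tau$, and combining order $1/\tau$ hyperplanes removes this dependence in any dimension. Outliers that can be separated from the clean design cause no asymptotic bias. In that case, LTQR applied to the aggregated fit recovers the intercept as well as the slopes.

The lower bounds are worst-case statements over designs and error laws, and a particular design may be more favorable to linear fits. Their exact minimax constant for fixed $p$ remains open. So does the computation of the estimators when $p$ is large.

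## Proofs

We use the following standard facts about a class of sets of VC dimension at most $W\ge1$ and an independent sample of size $n$ (Blumer et al., 1989; van der Vaart and Wellner, 1996).

- **(V1)** The class cuts out at most $(n+1)^W$ subsets of the sample. A fixed Boolean combination of $k$ such classes has VC dimension $O(kW\log(k+1))$. The sets $\{y\le x^T\beta\}$ have VC dimension at most $p$.
- **(V2)** For $n\ge2$, with probability at least $1-\delta$, every member containing no sample point has probability at most $C(W\log n+\log(1/\delta))/n$.
- **(V3)** With probability at least $1-\delta$, empirical and true probabilities differ by at most $C\sqrt{(W+\log(1/\delta))/n}$ throughout the class.

**Proof of Theorem 1:** *Step 1: approximation.* Apply (V1) and (V2) to symmetric differences. With probability at least $1-\delta/2$, the first half of the sample has the following two properties, with $\gamma=Cd/n$.

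- For some $\beta^*\in\mathcal B$, the events $\{y\le x^T\beta^*\}$ and $\{y\le x^T\beta^0\}$ differ on a set of $Q$-probability at most $\gamma$.
- Every $A\in\mathcal A$ has an $A^*\in\mathcal A'$ with $Q(A\triangle A^*)\le\gamma$.

Condition on such a first half. Since $e_b\le1$, we may assume $\gamma\le1$. By (1), the function $z(x)=|F_x(x^T\beta^*)-\tau|$ satisfies

$$(1-\epsilon)\int z\,dG\le\gamma. \tag{9}$$

*Step 2: no candidate has a large expected gain.* Fix a candidate and drop its index. Let

$$u_t=s(x_t)\big(1_{\{y_t\le h_t(x_t)\}}-\tau\big)\in[-1,1].$$

The weights stay positive, and by (5) their sum stays equal to $M$. Hence $\prod_t(1+\lambda u_t)\le M$.

Let $E_t$ denote expectation given the observations before $(x_t,y_t)$. The product

$$\prod_{t=1}^n\frac{(1+\lambda u_t)^{-1}}{E_t(1+\lambda u_t)^{-1}}$$

has mean one. By Markov's inequality and a union bound, it is at most $2M/\delta$ for all candidates, with probability at least $1-\delta/2$. Taking logarithms and using $-\log r\ge1-r$, we obtain on this event

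$$\sum_tE_t\frac{\lambda u_t}{1+\lambda u_t}\le B:=\log(2M^2/\delta).$$

By (V1), $B\le Cd$.

For $|u|\le1$ and $\lambda\le1/2$, we have $u/(1+\lambda u)\ge(1-\lambda)u-3\lambda u_-$, where $u_-=\max\{-u,0\}$. Put $U=n^{-1}\sum_tE_tu_t$ and $U'=n^{-1}\sum_tE_t(u_t)_-$. It follows that

$$U\le6\lambda U'+\frac{2B}{n\lambda}. \tag{10}$$

*Step 3: the gain of a nearly correct candidate.* Consider the candidate $(\beta^*,A^*,b,\lambda)$ with $b\in\{b_0,1\}$. For $x\in A^*$, write $\phi=F_x(h_t(x))-\tau$. We claim that

$$s(x)\phi\ge\phi_++b\phi_--2z(x). \tag{11}$$

If $|\phi|\le z(x)$, this follows from $|s|\le1$ and $b\le1$. If $\phi>z(x)$, monotonicity of $F_x$ forces $h_t(x)>x^T\beta^*$, so $s=1$. If $\phi<-z(x)$, it forces $h_t(x)<x^T\beta^*$, so $s=-b$. This proves (11).

For any observation, $u_t\ge-\max\{\tau,b(1-\tau)\}=-b(1-\tau)$, and $u_t=0$ outside $A^*$. Use this bound under $H$, and use (9) and (11) under $P$. The result is

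$$U\ge(1-\epsilon)\,e_b(\hat h,A^*)-2\gamma-b(1-\tau)\,\epsilon H(A^*). \tag{12}$$

Next we bound $U'$. Where $s\ge0$, we have $(u_t)_-\le\tau$. Where $s<0$, we have $h_t(x)\le x^T\beta^*$, so $(u_t)_-\le1_{\{y\le x^T\beta^*\}}$. Under $P$, this indicator has conditional mean at most $\tau+z(x)$. Under $H$, we use $(u_t)_-\le b$. Therefore

$$U'\le v:=\tau+\gamma+b\epsilon.$$

*Step 4: conclusion.* Take the smallest grid value $\lambda\ge\min\{1/2,\sqrt{B/(nv)}\}$. Then (10) gives

$$U\le8\sqrt{vB/n}+(4B+3v)/n .$$

Combine this with (12). Replacing $A^*$ by $A$ costs at most $2\gamma$, which proves (6) for $b=b_0$ and $b=1$.

Intermediate values of $b$ follow by convex combination, because the left side of (6) is affine in $b$ and the right side is concave. Dividing the case $b=b_0\le2\tau$ by $\tau$ gives (7).

Finally, at least half of the values $h_t(x)$ lie weakly on each side of $\bar h(x)$. Monotonicity of $F_x$ gives $e_\pm(\bar h,A)\le2e_\pm(\hat h,A)$. □

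The proof of Theorem 2 needs an inequality for the binomial distribution.

**Lemma 1.** *If $N$ is binomial with $K$ trials and any success probability, then $j\Pr(N=j)\le c_k\,E\psi(N)$.*

**Proof:** Put $\rho=b/(1+b)$, so that $b/2\le\rho\le\min\{b,1/2\}$. We have $\psi(r)=r$ for $r\le\rho K$ and $\psi(r)=b(K-r)$ for $r\ge\rho K$.

If $bk\le1$, then $j=1$ and $\psi(1)=bk$, which proves the claim. Otherwise $j\ge2$ and $K\ge3$.

If $j\le7$, use $j\le(K+1)/2\le2K/3$. This gives $\psi(j)\ge bK/3>(j-1)/3\ge j/6$. Also $bk\le2j\le14$, so $c_k\ge6$, and the claim follows.

Now let $j\ge8$ and write $\pi_r=\Pr(N=r)$. For integers $1\le l\le\sqrt j/2$, using $K-j+1\ge j$,

$$\pi_{j+l}\,\pi_{j-l}=\pi_j^2\prod_{i=1}^l\Big(1-\frac l{j+i}\Big)\Big(1-\frac l{K-j+i}\Big)\ge\Big(1-\frac{l^2}j\Big)^2\pi_j^2\ge\frac9{16}\pi_j^2 .$$

Hence $\pi_{j+l}+\pi_{j-l}\ge\pi_j$, and $\Pr(|N-j|\le\sqrt j/2)\ge\pi_j\sqrt j/2$.

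The function $\psi$ is 1-Lipschitz, and $\psi(j)\ge\rho K-b\ge j-2$. So $\psi(N)\ge j/2$ on this event. Thus $j\pi_j\le(4/\sqrt j)E\psi(N)$. Since $j\ge bk/2$, we have $4/\sqrt j\le c_k$. □

**Proof of Theorem 2:** *Step 1: the minimum in (8) is at most zero.* Take any $\beta_1,\dots,\beta_K\in\mathcal B$, and let $N(x,y)$ be the number of indices $i$ with $x^T\beta_i<y$.

Let $R_i(x)$ be the rank of $x^T\beta_i$ among the $K$ values, with ties broken by index. Each $R_i$ is admissible in the definition of $\Delta_n$. The hyperplanes below $y$ have ranks $1,\dots,N$, and $\sum_r\sigma_r=\psi(K)=0$. Therefore

$$\sum_i\big(\tau-1_{\{y\le x^T\beta_i\}}\big)\sigma_{R_i(x)}=\sum_{r=1}^N\sigma_r=\psi(N),$$

and so

$$Q_n\psi(N)\le\sum_i\Delta_n(\beta_i). \tag{13}$$

Let $g_i$ be the pointwise $j$th smallest of the $k$ hyperplanes other than $\beta_i$. For an index with $x^T\beta_i<y$, we have $y\le g_i(x)$ exactly when $N\le j$. For an index with $y\le x^T\beta_i$, we have $g_i(x)<y$ exactly when $N\ge j$. Hence

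$$\sum_iD_n(g_i,\beta_i)=Q_n\big[N1_{\{N\le j\}}+b(K-N)1_{\{N\ge j\}}\big]=Q_n\big[\psi(N)+j1_{\{N=j\}}\big]. \tag{14}$$

Now draw $\beta_1,\dots,\beta_K$ independently from any distribution on $\mathcal B$. For each observation, $N$ is binomial. Lemma 1, (13), (14) and symmetry give

$$E\big[D_n(g_1,\beta_1)-(1+c_k)\Delta_n(\beta_1)\big]\le0 .$$

Here $g_1$ is independent of $\beta_1$. Thus every distribution of $\beta$ has a reply with nonpositive expected payoff. By the minimax theorem for finite games, the minimum in (8) is at most zero.

Both $D_n$ and $\Delta_n$ depend on $\beta$ only through the indicators $1_{\{y_i\le x_i^T\beta\}}$. Consequently,

$$E_{h\sim\hat h^{(k)}}D_n(h,\beta^0)\le(1+c_k)\Delta_n(\beta^0). \tag{15}$$

*Step 2: passage to the population.* Let $\omega$ be the square root in the statement. Since $\psi$ is concave, $\sigma_r$ is nonincreasing, with $\sigma_1=\min\{1,bk\}$ and $\sigma_K=-b$. Write

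$$\sigma_{R(x)}=\sigma_K+\sum_{r=1}^k(\sigma_r-\sigma_{r+1})1_{\{R(x)\le r\}} .$$

The absolute values of these coefficients sum to at most $3\min\{1,bk\}$.

By (V1), the sets $\{R(x)\le r\}$ and $\{y\le h(x)\}$ form classes of VC dimension $O(kp\log(k+1))$. Here $h$ ranges over all $j$th smallest values of $k$ hyperplanes. The same holds for their complements and for their intersections with a fixed set.

Under $P$, the variable $(\tau-1_{\{y\le x^T\beta^0\}})\sigma_{R(x)}$ has mean zero by (1). At an outlier it is at most $\max\{\tau,b(1-\tau)\}=b(1-\tau)$. Also by (1),

$$e_b(h)=P\{x^T\beta^0<y\le h(x)\}+bP\{h(x)<y\le x^T\beta^0\}.$$

Apply (V3) to the clean observations. With probability at least $1-\delta$, for all such $h$,

$$\Delta_n(\beta^0)\le b(1-\tau)\epsilon+C\min\{1,bk\}\,\omega,\qquad(1-\epsilon)e_b(h)\le D_n(h,\beta^0)+C\omega .$$

Since $(1+c_k)\min\{1,bk\}\le24$, inequality (15) proves the bound.

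For $k=b=1$, let $\tilde\beta$ minimize $\Delta_n$, and apply (13) to the pair $\tilde\beta,\beta^0$. Its left side is $D_n(x^T\tilde\beta,\beta^0)$, which is therefore at most $2\Delta_n(\beta^0)$. This replaces (15). □

**Proof of Theorem 3:** We construct one law $Q$ and clean laws $P_1,\dots,P_m$ satisfying (1). Each $P_i$ is obtained by deleting mass $\epsilon$ from $Q$ and normalizing. The estimator has the same distribution in all $m$ cases. It therefore suffices to bound, for each fixed admissible $h$, the average over $i$ of $\ell_i$, the value of $(1-\epsilon)e_b(h)$ under $P_i$.

*Parts (a) and (b).* Take $m=2$ for (a) and $m=p$ for (b). Put $w=1/(2m)$ and $a=(1-\tau)\epsilon$, so that $\epsilon\le b\tau w/8$. Choose linearly independent $x_1,\dots,x_m$ with first coordinate 1, and let $x_0$ be their average.

At each $x_r$ with $r\ge1$, let $Q$ be Lebesgue measure on $[-\tau w,(1-\tau)w]$. At $x_0$, spread mass $1/2$ uniformly over an interval of length $\eta$ whose $\tau$-quantile is $a/m$.

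To obtain $P_i$, delete the lowest mass $\epsilon$ at $x_i$. The conditional $\tau$-quantile becomes $a$ at $x_i$. It stays $0$ at the other $x_r$, $r\ge1$, and $a/m$ at $x_0$. These are the values of a linear function, so (1) holds.

Let $t_r=h(x_r)$. At each $x_r$ with $r\ge1$, the measure $(1-\epsilon)P_i$ has unit density within distance $\tau w/2$ of its quantile. If one of these $t_r$ lies outside $[-\tau w/4,\tau w/2]$, then $\ell_i\ge b\tau w/4\ge2\epsilon$ for all $i$, which is at least either claimed bound.

Otherwise, a point $x_r$ with quantile $q$ contributes exactly $(t_r-q)_++b(q-t_r)_+$. This is at least $\theta(t_r-q)$ for every $\theta\in[-b,1]$. Hence $\ell_i\ge b(a-t_i)+\theta\sum_{r\notin\{0,i\}}t_r$, and

$$\frac1m\sum_i\ell_i\ge ba+\frac{(m-1)\theta-b}{m}\sum_{r=1}^mt_r . \tag{16}$$

For (a), take $\theta=b$.

For (b), linearity gives $\sum_{r\ge1}t_r=mt_0$. If $|t_0-a/m|>\eta$, the point $x_0$ alone contributes at least $b\tau/2\ge2\epsilon$. Otherwise $\sum_{r\ge1}t_r\ge a-m\eta$. Then (16) with $\theta=1$ gives the lower bound $(1+b)(1-1/m)a-m\eta$. Let $\eta\to0$.

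*Part (c).* Put $m=4k$, $\epsilon'=\epsilon/(m-1)\le\tau/m$ and $a=(1-\tau)\epsilon'$. Use the design points $x=(1,z,0,\dots,0)^T$ for $z=1,\dots,m$, each with $Q$-mass $1/m$. At $z$, spread mass uniformly as follows:

- mass $\tau/m$ on $[-z^2-\tfrac14,\,-z^2]$;
- mass $a$ on $[-z^2,\,-z^2+\tfrac14]$;
- the remaining mass on $[m^2,\,m^2+1]$.

To obtain $P_i$, delete mass $\epsilon'$ from the first interval at every $z\ne i$. Consider the line $i^2-2iz=-z^2+(z-i)^2$. At $z=i$, it has mass $\tau/m$ below it. At every other $z$, it passes between the second and third intervals. The remaining mass below it is then $\tau/m-\epsilon'+a=\tau(1/m-\epsilon')$. So $P_i$ satisfies (1).

A line is within $1/4$ of $-z^2$ at no more than two integers. Indeed, for integers $z_1<z_2<z_3$, the parabola exceeds its chord at $z_2$ by $(z_2-z_1)(z_3-z_2)\ge1$. A $k$-plane fit is therefore more than $1/4$ away from $-z^2$ at $m-2k=m/2$ or more design points.

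If the fit is too high at such a point $z$, this point contributes at least $a$ to $\ell_z$. If it is too low, the point contributes at least $b\tau(1-\tau)/m\ge a/m$ to every $\ell_i$. In either case it adds at least $a/m$ to the average. The average is thus at least $a/2\ge(1-\tau)\epsilon/(8k)$. □

**Proof of Theorem 4:** Put $g(x)=|\bar h(x)-x^T\beta^0|$. Assumption F implies $f_0t_0\le1$, so $d\le n$ if $c\le1$. By Theorem 1 with $b=1$ and Assumption F, with probability at least $1-\delta$,

$$(1-\epsilon)\int_Af_0\min\{g,t_0\}\,dG\le CS .$$

Condition on $\bar h$. In the new sample, let $I$ index the observations that come from $P$ and have $x_i\in A$. Two applications of Hoeffding's inequality and one of (V3) show that, with probability at least $1-3\delta$,

$$|I|\ge n\big(\tfrac12+4\kappa-S\big),\qquad\sum_{i\in I}f_0\min\{g(x_i),t_0\}\le CnS,$$

and that, for every $v\ne0$, at most $n(\kappa+CS)$ indices in $I$ have $|x_i^Tv|\le a_0\|v\|$.

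Let $I'=\{i\in I:g(x_i)<t_0\}$. If $c$ is small enough, the last count is at most $2\kappa n$, and

$$|I'|\ge n\big(\tfrac12+3\kappa\big),\qquad\sum_{i\in I'}g(x_i)\le CnS/f_0 .$$

The trimmed objective at $\beta^0$, and hence at $\hat\beta$, is therefore at most $CnS/f_0$.

Let $J$ index the observations retained by $\hat\beta$. Then $|J\cap I'|\ge3\kappa n$. If $\hat\beta\ne\beta^0$, at least $\kappa n$ of these indices satisfy $|x_i^T(\hat\beta-\beta^0)|>a_0\|\hat\beta-\beta^0\|$. Thus

$$\kappa na_0\|\hat\beta-\beta^0\|\le\sum_{i\in J}|\bar h(x_i)-x_i^T\hat\beta|+\sum_{i\in I'}g(x_i)\le\frac{2CnS}{f_0}.\qquad\square$$

## References

Adrover, J., Maronna, R.A. and Yohai, V.J., 2004. Robust regression quantiles. Journal of Statistical Planning and Inference 122, 187–202.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M.K., 1989. Learnability and the Vapnik–Chervonenkis dimension. Journal of the ACM 36, 929–965.

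Bousquet, O., Kane, D. and Moran, S., 2019. The optimal approximation factor in density estimation. Conference on Learning Theory.

Cheng, Y., Jiang, Z., Munagala, K. and Wang, K., 2020. Group fairness in committee selection. ACM Transactions on Economics and Computation 8(4).

Diakonikolas, I., Gao, C., Kane, D.M., Pensia, A. and Xie, D., 2026. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Freund, Y., Schapire, R.E., Singer, Y. and Warmuth, M.K., 1997. Using and combining predictors that specialize. ACM Symposium on Theory of Computing, 334–343.

Gao, C., 2020. Robust regression via multivariate regression depth. Bernoulli 26, 1139–1170.

Gupta, V., Jung, C., Noarov, G., Pai, M.M. and Roth, A., 2022. Online multivalid learning: means, moments, and prediction intervals. Innovations in Theoretical Computer Science.

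He, X. and Simpson, D.G., 1993. Lower bounds for contamination bias: globally minimax versus locally linear estimation. The Annals of Statistics 21, 314–337.

Horstein, M., 1963. Sequential transmission using noiseless feedback. IEEE Transactions on Information Theory 9, 136–143.

Huber, P.J., 1964. Robust estimation of a location parameter. The Annals of Mathematical Statistics 35, 73–101.

Koenker, R. and Bassett, G., 1978. Regression quantiles. Econometrica 46, 33–50.

Maronna, R.A. and Yohai, V.J., 1993. Bias-robust estimates of regression based on projections. The Annals of Statistics 21, 965–990.

Neykov, N.M., Čížek, P., Filzmoser, P. and Neytchev, P.N., 2012. The least trimmed quantile regression. Computational Statistics & Data Analysis 56, 1757–1770.

Paes Leme, R., Podimata, C. and Schneider, J., 2022. Corruption-robust contextual search through density updates. Conference on Learning Theory. Extended version: arXiv:2206.07528.

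Rousseeuw, P.J. and Hubert, M., 1999. Regression depth. Journal of the American Statistical Association 94, 388–402.

Tosh, C. and Hsu, D., 2022. Simple and near-optimal algorithms for hidden stratification and multi-group learning. International Conference on Machine Learning.

Van der Vaart, A.W. and Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

Yatracos, Y.G., 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. The Annals of Statistics 13, 768–774.
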